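# Cluster Without Logarithms: Single-Sink Node-Capacitated Network Design and Energy Efficient Routing with Identical Routers

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnaswamy, Nagarajan, Pruhs and Stein obtained polylogarithmic approximations for routing through speed scalable routers. They did so by solving a network design problem whose nodes have both capacities and arbitrary costs. Node costs alone force a logarithmic loss. We ask how much loss is forced by node capacities alone, and we answer this for a single sink in an undirected graph.

Suppose that all nodes other than the sink have a common capacity, and that either the nodes have equal costs or the costs lie on the edges. We give a deterministic polynomial-time algorithm that is $O(\epsilon^{-3})$-approximate with congestion $1+\epsilon$, for unit demands or for arbitrary splittable demands. The previous guarantees were polylogarithmic in both cost and congestion. We also obtain an $O(\alpha^3)$-approximation for single-sink energy minimization with identical routers, where $\alpha$ is the exponent of the dynamic power. The previous ratio was $\log^{\Theta(\alpha)}n$. Finally, we show that a polynomial dependence on $1/\epsilon$ is necessary for unsplittable unit demands unless P = NP. So is a polynomial dependence on $\alpha$, when the sink's own power is not counted.

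## 1 Introduction

A router can save energy by slowing down or by switching off. The first rewards spreading traffic out, and the second rewards concentrating it. Krishnaswamy, Nagarajan, Pruhs and Stein [15] gave the first polylogarithmic approximations for balancing the two when the energy is spent at the nodes.

Their single-sink problem is the **Multicast Energy Efficient Vertex Routing Problem** (MEEVRP). We are given an undirected graph $G=(V,E)$ on $n$ vertices, a sink $t$, and sources $s_1,\dots,s_k\in V\setminus\{t\}$, which need not be distinct. We must choose a path from each source to $t$. A vertex lying on $f>0$ paths consumes power $\sigma+f^\alpha$, and an unused vertex consumes none. The parameters $\sigma\ge0$ and $\alpha>1$ are the same at all vertices. The goal is to minimize the total power of the vertices other than $t$.¹ The ratio obtained in [15] is $O(\log^{4\alpha+3}n)$.

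That ratio comes from a reduction to the **Single-Sink Node-Capacitated Network Design Problem** (SSNC). Here source $i$ has a positive integer demand $d_i$, and every vertex except $t$ has the same integer capacity $q$. The *load* of a vertex is the total flow leaving it, including flow that originates there. A flow has *congestion* $\kappa$ if all loads are at most $\kappa q$. The goal is a cheapest subgraph that can carry all demands to $t$ with congestion 1. We write $\mathsf{Opt}$ for its cost when flows may split, which is also a lower bound for unsplittable routing.

For arbitrary node costs, the algorithm of [15] is $O(\log^3n)$-approximate with $O(\log^4n)$ congestion. The journal version [16] improves these bounds to $O(\log^2n)$ and $O(\log^3n)$.

With arbitrary node costs, SSNC contains node-weighted Steiner tree, and hence set cover [12]. But the routers in MEEVRP are identical. For equal node costs, as for edge costs, the problem without capacities has a constant-factor approximation. This raises a question that does not seem to have been considered: *are the logarithms caused by the node capacities, or only by the node costs?* We show that they disappear along with the node costs, provided that the capacities may be exceeded slightly. Throughout, $O(\cdot)$ in our own bounds hides only absolute constants.

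**Theorem 1** *For every fixed $\alpha>1$, MEEVRP has a deterministic polynomial-time $O(\alpha^3)$-approximation algorithm.*

**Theorem 2** *Consider SSNC with unit node costs, or with arbitrary nonnegative edge costs in place of node costs. For every $\epsilon\in(0,1]$, a deterministic polynomial-time algorithm finds a subgraph of cost $O(\epsilon^{-3})\cdot\mathsf{Opt}$ and a flow in it with congestion $1+\epsilon$. For unit demands this flow is unsplittable. For general demands it can be made unsplittable by adding at most $\max_i d_i$ to each load.*

Both ratios have the right form.

**Theorem 3** *There is a constant $\gamma>0$ such that, unless P = NP, the following hold.*

*(i) For every sufficiently small fixed $\epsilon>0$, no polynomial-time algorithm for SSNC with unit node costs and unsplittable unit demands is $\epsilon^{-\gamma}$-approximate with congestion $1+\epsilon$.*

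*(ii) For every sufficiently large fixed $\alpha$, MEEVRP has no polynomial-time $\alpha^\gamma$-approximation algorithm.*

In particular, no constant ratio is possible if the capacities must be met exactly. Our algorithms do not address arbitrary node costs or multicommodity demands.

The obstacle to Theorem 2 was already identified in [15]. When capacities lie on the edges, one buys a Steiner tree and gathers the demand along it into bundles of size about $q$ [4, 11]. This can badly overload a vertex of high degree in the tree, even when all costs are equal. The solution in [15] is to select clusters by a set cover procedure, which loses logarithmic factors in both cost and overlap. We instead prepare the graph so that a cheap forest can be cut safely into disjoint clusters.

¹ This follows the convention for SSNC in [15], and it lets $t$ represent the world beyond a set of gateway routers. Charging the sink adds $\sigma+k^\alpha$ to every solution. That makes approximation much easier, since this term can hide overloads elsewhere. Theorem 1 holds under either convention, whereas Theorem 3(ii) uses the free sink.

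### 1.1 Additional Related Results

When the edges are speed scalable, Bansal et al. [4] give a constant-factor approximation for a single sink and fixed $\alpha$. Polylogarithmic ratios are known for multicommodity demands [1, 2]. The general framework of [8, 18] allows heterogeneous resources, including nodes, but its ratios grow linearly with $\sigma^{1/\alpha}$.

Zhao and Xiao [23] recently gave a constant-factor approximation for capacitated-cable facility location with hard capacities on the facilities. In our problem the vertices used in transit are capacitated as well. Chen et al. [6] show that requiring a node-capacitated flow to form a tree can force congestion $\Omega(\log n)$. So the subgraphs in Theorem 2 cannot in general be trees.

Several of our tools are classical. We use bounded-degree Steiner trees [17], filtering [19], the primal-dual method of Goemans and Williamson [10], and the rounding of flows in power-of-two classes [13, 22]. Our balls resemble the radii of Mettu and Plaxton [20], and our last step is the bundling idea of [4, 11]. The hardness proof uses saturated capacities to impose directions on undirected edges, as Chakrabarty et al. [5] do, together with the usual decoding of label lists [14]. The main new ingredients are the construction of hubs in Section 2.2 and the clustering built on it in Section 2.4.

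### 1.2 Overview of Technical Results

We round a fractional flow. The first step selects a set of *hubs* that can be joined to the sink by a cheap tree, the *backbone*. The degree of a vertex in the backbone is bounded in terms of its fractional load, so bundling along the backbone is safe. It remains to bring the sources to the hubs.

Each source has a ball in the graph with the hubs removed. Its radius is half the length of a known route from the source to a hub. Whenever balls of substantial total demand meet at a vertex, we make that vertex a hub and give those sources routes to it. Their radii at least halve. Hence all routes ever created have small total cost, and they certify that the new hubs can be added to the backbone. When the process stops, the balls overlap very little. Sources can then move freely inside their own balls without causing congestion.

Next we buy a forest that uses no hub in transit, in which each source lies in a tree about as costly as its route to the hubs, or more. We cut the forest from the leaves upward. A branch is cut off as soon as its cost covers the route of a typical source in it. If a branch is not cut off, then its parent vertex lies in the balls of a noticeable fraction of its sources. So very little demand stays attached to any vertex, whatever its degree.

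The resulting clusters may contain far less than $q$ demand, unlike those of [15]. This does no harm, because each cluster pays for its connection to the hubs out of its own share of the forest. Two applications of flow integrality then complete the routing.

## 2 Single-Sink Node-Capacitated Network Design

A *fractional routing* gives each source $i$ a random simple $s_i$–$t$ path $P_i$, whose distribution is listed explicitly. For edges $e$ and vertices $v\neq t$, define
$$x_e=\max_i\Pr[e\in P_i],\qquad y_e=\sum_i d_i\Pr[e\in P_i],\qquad y_v=\sum_i d_i\Pr[v\in P_i].$$
The *support* of a flow is the set of edges it uses. Theorems 1 and 2 both follow from the next result.

**Theorem 4** *Given edge costs $c\ge0$, a fractional routing, and numbers $q>0$ and $\epsilon\in(0,1]$, one can find in deterministic polynomial time a flow carrying all demands to $t$ such that:*

*(i) every vertex $v\ne t$ has load at most $(1+\epsilon)y_v+\epsilon q$;*

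*(ii) the support has cost $O(\epsilon^{-3})\sum_e c_e(x_e+y_e/q)$.*

### 2.1 Roadmap

Scale the demands so that $q=1$. It suffices to assume $\epsilon\le1/4$ and to prove the load bound $(1+O(\epsilon))y_v+O(\epsilon)$, since we can then divide $\epsilon$ by a constant. Let
$$\theta=\epsilon^2,\qquad \eta=\epsilon^3,\qquad \ell_i=\mathbb E[c(P_i)],\qquad A=\sum_e c_ex_e,\qquad \Lambda=\sum_e c_ey_e=\sum_i d_i\ell_i .$$
We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $d(\cdot)$ for total demand.

**Hub Phase.** Section 2.2 constructs the hubs and the backbone. Section 2.3 modifies the fractional routing so that each source reaches a hub quickly.

**Clustering Phase.** Section 2.4 places the sources that are not at hubs into vertex-disjoint trees.

**Routing Phase.** Section 2.5 connects these trees to the hubs, and the hubs to the sink.

**Tools.** We use two known results. The first is the Steiner tree case of a theorem of Lau, Naor, Salavatipour and Singh.

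**Theorem 5 ([17])** *Let $X\subseteq V$, and let $\{m_v\}$ be integer degree bounds. Suppose that $w\in[0,1]^E$ satisfies $w(\delta(S))\ge1$ for every $S$ that separates two vertices of $X$, and $w(\delta(v))\le m_v$ for every $v$. Then one can efficiently find a tree containing $X$, of cost at most $2\sum_e c_ew_e$, in which each $v$ has degree at most $2m_v+3$.*

**Fact 6** *Consider a flow in a directed network with arc costs, one sink, and integer supplies at the other vertices. One can efficiently find an integral flow with the same supplies and no greater cost, in which every arc flow and every vertex load has been rounded up or down.*

Fact 6 is the integrality of minimum cost flow with lower and upper bounds, applied after replacing each vertex by an arc.

### 2.2 Finding the Hubs and the Backbone

We maintain a set $X$ of hubs and a radius $r_i$ for each source. The *ball* $B_i$ is the set of vertices at distance strictly less than $r_i$ from $s_i$ in $G-X$. It is empty if $s_i\in X$. We also keep a list of weighted *recorded paths*. Let $z_v$ and $z_e$ be the total weights of the recorded paths containing the vertex $v$ and the edge $e$.

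**Algorithm 1** Hubs

1. Set $X\leftarrow\{t\}\cup\{v\ne t:y_v\ge\theta\}$, and $r_i\leftarrow\ell_i/2$ for all $i$.
2. While some vertex $v$ has $d(\{i:v\in B_i\})\ge\theta$:
   - (a) Call $v$ a *center*. Choose $I\subseteq\{i:v\in B_i\}$ with $\theta\le d(I)<2\theta$.
   - (b) For each $i\in I$, record a shortest $s_i$–$v$ path $Q$ in $G-X$ with weight $d_i$, and set $r_i\leftarrow c(Q)/2$.
   - (c) Add to $X$ every vertex $u$ with $z_u\ge\theta$.

The set $I$ exists because each source outside $X$ has $d_i\le y_{s_i}<\theta$. Each iteration adds its center to $X$, so there are at most $n$ iterations. From now on, $X$, $r_i$, $B_i$ and $z$ denote the final values.

**Lemma 7** *The output of Algorithm 1 has the following properties.*

*(i) Every vertex $v$ has $d(\{i:v\in B_i\})<\theta$.*

*(ii) Every vertex $v$ has $z_v<3\theta$, and $\sum_e c_ez_e\le\Lambda$.*

*(iii) If $S\subseteq V\setminus\{t\}$ contains a hub, then $(y+z)(\delta(S))\ge\theta$.*

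**Proof:** Property (i) is the stopping condition.

An iteration increases $z_v$ only if $v\notin X$, in which case $z_v<\theta$ beforehand. The increase is less than $2\theta$. The first path recorded for source $i$ costs less than $\ell_i/2$, and each later one costs less than half of its predecessor. So these paths cost at most $\ell_i$ in total. This proves (ii).

For (iii) there are three cases. If $S$ contains a vertex with $y_v\ge\theta$, then the paths $P_i$ through that vertex leave $S$, and $y(\delta(S))\ge\theta$.

Next suppose that $S$ contains a center, and let $I$ be the set chosen with it. For $i\in I$ with $s_i\in S$, the path $P_i$ always leaves $S$. For $i\in I$ with $s_i\notin S$, the recorded path enters $S$. Hence $(y+z)(\delta(S))\ge d(I)\ge\theta$.

Otherwise $S$ contains no center, but it contains a vertex $u$ with $z_u\ge\theta$. Every recorded path through $u$ ends at a center, so $z(\delta(S))\ge\theta$. □

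**Lemma 8** *One can efficiently find a tree $T$ containing $X$ such that $c(T)\le4\Lambda/\epsilon^2$, and $\eta\deg_T(v)=O(\epsilon y_v+\epsilon^3)$ for all $v\neq t$.*

**Proof:** Let $w_e=\min\{1,(y_e+z_e)/\theta\}$. By Lemma 7, $w$ meets the cut condition of Theorem 5 and costs at most $2\Lambda/\theta$. A simple path has at most two edges at any vertex. So for $v\ne t$,
$$w(\delta(v))\le 2(y_v+z_v)/\theta\le2y_v/\theta+6 .$$
Apply Theorem 5 with $m_v=\lceil w(\delta(v))\rceil$, and use $\eta/\theta=\epsilon$. □

We call $T$ the *backbone*, and root it at $t$.

### 2.3 Short Walks to the Hubs

The *head* of a walk ending at $t$ is its prefix up to the first hub. The remainder is its *tail*. A walk that starts at a hub has a head with no edges.

Fix a source with $s_i\notin X$. For a hub $h$, let $D_i(h)$ be the least cost of an $s_i$–$h$ path that contains no other hub. Let $h_i$ be the first hub on the random path $P_i$. Let $\rho_i$ be the least number with $\Pr[D_i(h_i)\le\rho_i]\ge1-\epsilon$. Define the *reach* of source $i$ to be $R_i=\min\{\rho_i,r_i\}$. The minimality of $\rho_i$ gives
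$$\Pr[D_i(h_i)\ge R_i]\ge\epsilon. \tag{1}$$

We define a random $s_i$–$t$ walk $W_i$ as follows.

- (a) If $\rho_i<r_i$, draw $P_i$ conditioned on $D_i(h_i)\le\rho_i$. Replace its head by a simple path attaining $D_i(h_i)$.
- (b) If $\rho_i\ge r_i$ and a path was recorded for $i$, let $Q_i$ be the last such path. Traverse $Q_i$, return along it to $s_i$, and then follow $P_i$.
- (c) Otherwise, let $W_i=P_i$.

For sources at hubs we also let $W_i=P_i$.

**Lemma 9** *The walks have the following properties.*

*(i) If $s_i\notin X$, then the head of $W_i$ has expected cost at most $2R_i$.*

*(ii) Every source has $\mathbb E[c(W_i)]\le2\ell_i$.*

*(iii) Sending each demand $d_i$ according to the distribution of $W_i$ puts load at most $y_v/(1-\epsilon)+7\theta$ on each $v\neq t$.*

**Proof:** In case (a), the head costs at most $\rho_i=R_i$. Replacing the head does not increase the cost, so $\mathbb E[c(W_i)]\le\ell_i/(1-\epsilon)$.

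In case (b), the path $Q_i$ ends at a hub. So the head costs at most $c(Q_i)=2r_i=2R_i$, and $\mathbb E[c(W_i)]=2c(Q_i)+\ell_i\le2\ell_i$.

In case (c), the whole walk has expected cost $\ell_i=2r_i=2R_i$. For sources at hubs, (ii) is immediate. This proves (i) and (ii).

For (iii), the portions inherited from the paths $P_i$ contribute at most $y_v/(1-\epsilon)$. The round trips in case (b) contribute at most $2z_v<6\theta$. A new head in case (a) costs less than $r_i$, so all its vertices except the last lie in $B_i$. By Lemma 7(i), the new heads contribute less than $\theta$. □

### 2.4 Finding a Good Clustering

The goal of this subsection is the following lemma.

**Lemma 10** *One can efficiently find vertex-disjoint trees in $G-X$, called clusters, that together contain all sources outside $X$. Each cluster $C$ has a budget $b_C\ge c(C)$, and:*

*(i) $0<d(C)<2\epsilon$;*

*(ii) the sources in $C$ with $R_i\le b_C$ have total demand at least $(1-\epsilon)d(C)$;*

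*(iii) $\sum_C b_C\le4A/\epsilon$.*

We first build a forest in an auxiliary graph $G'$. Start with $G-X$. For each edge $uh$ of $G$ with $u\notin X$ and $h\in X$, attach a new leaf to $u$ by an edge with the same cost and the same $x$-value. Thus a path in $G'$ can end at a copy of a hub, but it cannot pass through one.

For a vertex set $S$, let $\operatorname{diam}(S)$ be the largest distance in $G'$ between two of its vertices. Call $S$ *deficient* if it contains a source $s_i$ with $\operatorname{diam}(S)<R_i$. Note that a union of non-deficient sets is non-deficient.

**Claim 11** *Every deficient set $S$ has $x(\delta(S))\ge\epsilon$ in $G'$.*

**Proof:** Let $s_i\in S$ have $\operatorname{diam}(S)<R_i$. The head of $P_i$ corresponds to a path in $G'$ from $s_i$ to a new leaf. The distance in $G'$ from $s_i$ to this leaf is at least $D_i(h_i)$. By (1), the leaf lies outside $S$ with probability at least $\epsilon$. The path uses each edge $e$ with probability at most $x_e$, and the claim follows. □

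**Claim 12** *One can efficiently find a spanning forest $F$ of $G'$ with no deficient component and with $c(F)\le2A/\epsilon$.*

**Proof:** We run the primal-dual procedure of [10]. Start with no edges, and raise at unit rate a variable $\lambda_S$ for each deficient component $S$. When an edge $e$ between two components satisfies $\sum_{S:e\in\delta(S)}\lambda_S=c_e$, add it. Stop when no component is deficient. This happens eventually, because every deficient set has an outgoing edge by Claim 11. Then examine the added edges in reverse order, and delete each one whose removal creates no deficient component. Let $F$ be the result.

By Claim 11,
$$\epsilon\sum_S\lambda_S\le\sum_S\lambda_S\,x(\delta(S))\le A .$$
Also $c(F)=\sum_S\lambda_S|F\cap\delta(S)|$. It therefore suffices to show that, at each moment of the growth, the deficient components $S$ have $|F\cap\delta(S)|\le2$ on average.

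Fix a moment, and let $F_0$ be the set of edges added so far. Contract the components of $F_0$. The edges of $F\setminus F_0$ form a forest on the contracted nodes. Let $J$ be a tree of this forest with at least one edge, and let $Y$ be the corresponding vertex set of $G'$. The set $Y$ is a union of components of $F$, so it is not deficient. Fix two vertices of $Y$ at distance $\operatorname{diam}(Y)$.

Suppose that some non-deficient leaf $L$ of $J$ contains neither of these two vertices. Let $e$ be the edge of $J$ at $L$. Then $Y\setminus L$ has the same diameter as $Y$, so it is not deficient. Hence $(F\cup F_0)\setminus\{e\}$ has no deficient component. All edges of $F\cup F_0$ were present when $e$ was examined, so $e$ would have been deleted. This is a contradiction.

Thus $J$ has at most two non-deficient leaves. If it has $a$ deficient nodes and $b$ other nodes, then the degrees of the deficient nodes sum to at most $2(a+b-1)-(2b-2)=2a$. □

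**Proof of Lemma 10:** Consider a component $K$ of $F$ that contains a source. Each source in $K$ has $R_i\le\operatorname{diam}(K)\le c(K)$. Remove the new leaves from $K$, root the remaining tree arbitrarily, and process its vertices from the bottom up.

When $u$ is processed, let $C_u$ be the tree formed by $u$ and those descendants that are still attached to it. If $u$ has a parent $v$, let $b=c(C_u)+c_{uv}$. If $C_u$ satisfies (ii) with budget $b$, cut the edge $uv$ and output $C_u$ with that budget. Otherwise leave $C_u$ attached to $v$. If $u$ is the root, output $C_u$ with budget $c(K)$, where $c(K)$ includes the edges to the new leaves. Discard output trees that contain no source.

Property (ii) holds by construction. Each edge of $F$ is counted in at most one non-root budget and at most one root budget, which gives (iii).

For (i), suppose that $C_u$ is left attached to $v$. Then more than an $\epsilon$ fraction of its demand belongs to sources with
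$$r_i\ \ge\ R_i\ >\ c(C_u)+c_{uv}\ \ge\ \operatorname{dist}_{G-X}(s_i,v).$$
All these sources have $v\in B_i$. By Lemma 7(i), the trees left attached to $v$ have total demand less than $\theta/\epsilon=\epsilon$. The demand located at $v$ itself is at most $y_v<\theta$. Hence $d(C_v)<2\epsilon$ for every $v$. □

### 2.5 Routing from Clusters to the Sink

We divide the demand of each cluster into packets. Let $p_C$ be the number of the form $2^j$, $j\in\mathbb Z$, with
$$\epsilon^2d(C)/2<p_C\le\epsilon^2d(C),$$
and let $n_C=\lceil d(C)/p_C\rceil$. Then
$$p_C<2\eta,\qquad n_C\le3/\epsilon^2,\qquad d(C)\le n_Cp_C\le(1+\epsilon^2)d(C).$$

Define new demands $d_i'$ as follows. In cluster $C$, divide $n_Cp_C$ among the sources with $R_i\le b_C$, in proportion to their demands. The other sources of $C$ get zero. Sources at hubs keep their demands. By Lemma 10(ii),
$$d_i'\le\frac{1+\epsilon^2}{1-\epsilon}\,d_i\le(1+2\epsilon)d_i .$$

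Send each $d_i'$ according to the distribution of $W_i$. Let $f^{\rm head}$ and $f^{\rm tail}$ be the parts of this flow on the heads and on the tails. Let $a_h$ be the amount whose head ends at the hub $h$, including the demand located at $h$. We write $f(v)$ for the load of $v$ in a flow $f$. By Lemma 9, for all $v\ne t$,
$$f^{\rm head}(v)+f^{\rm tail}(v)\le(1+O(\epsilon))y_v+O(\epsilon),\qquad\text{and}\qquad \sum_e c_ef_e^{\rm tail}\le4\Lambda. \tag{2}$$

**From clusters to hubs.** Rounding the heads changes the amounts that arrive at the hubs. We round in a way that keeps these changes from accumulating along the backbone.

**Lemma 13** *One can efficiently find a flow $g$ that takes $n_Cp_C$ units from the vertices of each cluster $C$ and delivers them to hubs, with the following properties. Here $a'_h$ denotes the amount delivered to $h$ plus the demand located at $h$.*

*(i) The support of $g$ costs at most $24A/\epsilon^3$.*

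*(ii) Every $v\neq t$ has $g(v)\le f^{\rm head}(v)+4\eta$.*

*(iii) For each edge of $T$, the totals of $a$ and of $a'$ below that edge differ by at most $4\eta$.*

**Proof:** Treat each packet size $p$ separately, using the following directed network.

- For each edge $uv$ of $G$ with $u\notin X$, there is an arc from $u$ to $v$ of cost $c_{uv}$.
- For each cluster with $p_C=p$, there is a new node with supply $n_C$. It has zero-cost arcs to the vertices of $C$.
- There is a separate zero-cost copy of $T$, directed toward its root, which is the sink. Each hub has a zero-cost arc to its copy.

Take the head flow of these clusters, divide it by $p$, and continue it along the copy of $T$. This is a feasible flow in the network. Only sources with $R_i\le b_C$ send flow, so by Lemma 9(i) its cost is at most $\sum_{C:p_C=p}2n_Cb_C$.

Round this flow by Fact 6. Every arc now in use carries at least one unit, so the same quantity bounds the cost of the support. Multiply the rounded flow by $p$, restrict it to $G$, and sum over all $p$ to obtain $g$.

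Property (i) follows from $n_C\le3/\epsilon^2$ and Lemma 10(iii). For size $p$, rounding changes each vertex load and each arc flow by at most $p$. The distinct sizes are powers of two below $2\eta$, so they sum to less than $4\eta$. This gives (ii). It also gives (iii), because the flow on an arc of the copy of $T$ is exactly the amount delivered to the hubs below that arc. □

**From hubs to the sink.** Place $a_h$ units at each hub $h$, and sweep $T$ from the leaves to the root. Each vertex other than $t$ keeps the largest multiple of $\eta$ that it can, and passes the remainder to its parent. Let $\bar a_v$ be the resulting amounts. The sweep moves less than $\eta$ across each edge.

**Lemma 14** *One can efficiently find a flow $g'$ that sends $\bar a_v$ units to $t$ from each $v\ne t$. Its support costs at most $c(T)+4\Lambda/\eta$, and every $v\ne t$ has*
$$g'(v)\le f^{\rm tail}(v)+\eta\deg_T(v)+\eta .$$

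**Proof:** Undo the sweep, and then follow $f^{\rm tail}$. This flow has net supply $\bar a_v$ at each $v\ne t$, and load at most $f^{\rm tail}(v)+\eta\deg_T(v)$ there. By (2), its cost is at most $\eta\,c(T)+4\Lambda$.

After division by $\eta$ the supplies are integers, so Fact 6 applies. The support of the resulting integral flow costs no more than the flow itself. Multiplying by $\eta$ gives $g'$. □

### 2.6 Assembling the Pieces

**Proof of Theorem 4:** Increase the original demands in each cluster proportionally, so that they total $n_Cp_C$. We route the increased demands in four stages.

1. Within each cluster, move the demand along the tree to the vertices where $g$ takes it up. The clusters are disjoint, so this adds at most $n_Cp_C\le3\epsilon$ to any load.
2. Follow $g$. The hubs now hold the amounts $a'$.
3. Use the backbone to turn $a'$ into $\bar a$. The flow required on an edge is the difference between the two totals below it. By Lemma 13(iii) and the bound on the sweep, this is at most $5\eta$.
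4. Follow $g'$ to the sink.

The total load of a vertex $v\ne t$ is at most
$$f^{\rm head}(v)+f^{\rm tail}(v)+6\eta\deg_T(v)+3\epsilon+5\eta .$$
By (2) and Lemma 8, this is $(1+O(\epsilon))y_v+O(\epsilon)$.

The supports of the four stages cost at most $4A/\epsilon$, $24A/\epsilon^3$, $4\Lambda/\epsilon^2$ and $8\Lambda/\epsilon^3$, respectively. Finally, decompose the combined flow into paths and cycles, and discard the cycles and the extra demand. □

To handle unit node costs we need one more observation.

**Lemma 15** *Suppose that a flow carries all demands to $t$ and uses $N$ vertices other than $t$. Then there is an acyclic such flow, with no larger loads, that uses at most $2N$ edges.*

**Proof:** First cancel directed cycles, so that no flow leaves $t$. Regard each arc $(u,v)$ in use as an edge between an out-copy of $u$ and an in-copy of $v$. This bipartite graph has at most $2N+1$ vertices.

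If it contains a cycle, alternately increase and decrease the flow around the cycle until some arc is empty. This preserves all inflows and outflows. Repeating it leaves a forest, which has at most $2N$ edges. Then cancel any new directed cycles. □

**Proof of Theorem 2:** First consider edge costs. Let $\mathcal P$ be the polyhedron with a unit $s_i$–$t$ flow $f_i$ for each source, and with variables $x,y$ satisfying
$$f_i(e)\le x_e,\qquad y_e=\sum_i d_if_i(e),\qquad y_v=\sum_i d_if_i(v).$$
Here $f_i(e)$ is the total flow on $e$ in the two directions. Minimize $\sum_e c_e(x_e+y_e/q)$ over $\mathcal P$, subject to $y_v\le q$ for all $v\ne t$.

An acyclic flow in an optimal subgraph puts at most $q$ on each edge. So this linear program has value at most $2\,\mathsf{Opt}$. Decomposing its solution into paths gives a fractional routing whose $x$ and $y$ are no larger. Theorem 4, applied with $\epsilon/4$, gives the stated cost and loads at most $(1+\epsilon/2)q$.

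Now suppose that the demands are unit. If $q\ge2/\epsilon$, Fact 6 gives an integral flow in the same subgraph, with loads at most $(1+\epsilon/2)q+1\le(1+\epsilon)q$. If $q<2/\epsilon$, we instead output a minimum cost integral flow with node capacities $q$. Its support costs at most $q\cdot\mathsf{Opt}$. In both cases the flow decomposes into one path per source.

For general demands we use the theorem of Dinitz, Garg and Goemans [7]. It makes a directed single-sink flow unsplittable, within its support, while adding at most $\max_i d_i$ to each arc. We apply it after replacing each vertex by an arc.

For unit node costs, give every edge cost one. By Lemma 15, the edge optimum is at most twice the node optimum. Our solution is connected and contains $t$, so its number of other vertices is at most its number of edges. □

Theorem 1 is derived from Theorem 4 in Appendix A.

## 3 Hardness of Approximation

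A *label cover* instance consists of a $\Delta$-regular bipartite graph with $N$ vertices on each side, a label set for each side, and a map $\pi_e$ from left labels to right labels for each edge $e$. A labeling satisfies the edge $e=ab$ if $\pi_e$ maps the label of $a$ to the label of $b$.

**Theorem 16 ([3, 9, 21])** *There is a constant $\beta>0$ such that the following is NP-hard for every sufficiently large fixed integer $q$. Given a label cover instance whose degree and label set sizes are at most $q$, distinguish whether all edges can be satisfied, or at most a $q^{-\beta}$ fraction can be satisfied.*

This is the $r$-fold parallel repetition of the clause–variable game for 3SAT-5, with $r=\lfloor\log_{15}q\rfloor$. To make it regular, take $3^r$ copies of each left vertex and $5^r$ copies of each right vertex, and replace each edge by a complete bipartite graph. Copying does not change the value of the instance.

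### 3.1 The Construction

All sources have unit demand, and the capacity is $q$. A vertex other than $t$ is *overloaded* if its load exceeds $q$. A *long link* is a path with $q^2$ new inner vertices.

A *supplier of strength $m$* is a vertex that hosts $q$ sources and is adjacent to a private *drain*. The drain hosts $m$ sources and is adjacent to $t$. Suppose that neither the supplier nor its drain is overloaded. Then no path from elsewhere enters the supplier, and at least $m$ of its own paths leave by a neighbor other than the drain.

The network has the following parts.

- Each left vertex $a$ has a supplier $\langle a\rangle$ of strength $\Delta$.
- For each left vertex $a$ and label $j$, there is a vertex $(a,j)$ hosting $q-\Delta$ sources. It is adjacent to $t$, and it is joined to $\langle a\rangle$ by a long link.
- For each right vertex $b$ and label $j'$, there is a vertex $(b,j')$ joined to $t$ by a long link.
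- For each edge $e=ab$ and left label $j$, there is a supplier $\langle e,j\rangle$ of strength one. It is adjacent to $(a,j)$ and to $(b,\pi_e(j))$.

Apart from $t$ and the inner vertices of long links, there are at most $6Nq^2$ vertices.

### 3.2 Analysis

**Lemma 17** *If all edges can be satisfied, then there is a routing that overloads no vertex and uses at most $8Nq^2$ vertices other than $t$.*

**Proof:** Let $j_a$ and $j_b$ denote the labels in a satisfying labeling. Sources adjacent to $t$ go directly to $t$. Each supplier of strength $m$ sends $q-m$ paths through its drain.

The other $\Delta$ paths of $\langle a\rangle$ go through $(a,j_a)$. For $e=ab$, the remaining path of $\langle e,j\rangle$ goes through $(a,j)$ if $j\ne j_a$, and through $(b,j_b)$ if $j=j_a$. All loads are at most $q$, and only $2N$ long links are used. □

**Lemma 18** *Suppose that a routing on simple paths overloads at most $N/(10q)$ vertices and traverses exactly $\mu N$ long links. Then some labeling satisfies at least a $1/(144\mu^3)$ fraction of the edges.*

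**Proof:** For each vertex $u$ of the label cover instance, let $L_u$ be the set of its labels whose long links are traversed. Then $\sum_u|L_u|=\mu N$. For $e=ab$, call the pair $(e,j)$ *good* if $j\in L_a$ and $\pi_e(j)\in L_b$.

The *region* of a left vertex $a$ consists of $\langle a\rangle$, the vertices $(a,j)$, all suppliers $\langle e,j\rangle$ for which the right end of $e$ is a neighbor of $a$, and the drains of all these suppliers. Each network vertex lies in at most $\Delta\le q$ regions. So at least $9N/10$ left vertices are *clean*, meaning that their regions contain no overloaded vertex.

We claim that there are at least $\Delta$ good pairs on the edges at a clean vertex $a$. Let $m_j$ be the number of paths that start at $\langle a\rangle$ and take the long link to $(a,j)$. Then $\sum_j m_j\ge\Delta$. The vertex $(a,j)$ has room for at most $\Delta-m_j$ further paths. Each of its $\Delta$ adjacent suppliers $\langle e,j\rangle$ sends a path to a neighbor other than its drain. So at least $m_j$ of them send a path to the corresponding vertex $(b,\pi_e(j))$. Such a path must continue along the long link, because the other neighbors of that vertex are suppliers in the region of $a$. This gives $m_j$ good pairs with label $j$, and proves the claim.

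At most $N/3$ left vertices have $|L_a|>3\mu$. So at least $N/2$ clean vertices have $|L_a|\le3\mu$, and they supply at least $N\Delta/2$ good pairs. At most $N/(12\mu)$ right vertices have $|L_b|>12\mu^2$. These account for at most
$$\frac{N}{12\mu}\cdot\Delta\cdot3\mu=\frac{N\Delta}{4}$$
of those pairs.

Give each vertex with a nonempty list an independent, uniformly random label from its list. For each of the remaining good pairs, of which there are at least $N\Delta/4$, both labels are chosen with probability at least $1/(36\mu^3)$. For distinct pairs on the same edge, these events are disjoint. The expected fraction of satisfied edges is therefore at least $1/(144\mu^3)$. □

**Proof of Theorem 3:** Suppose that at most a $q^{-\beta}$ fraction of the edges can be satisfied. By Lemma 18, every routing either overloads more than $N/(10q)$ vertices or uses $\Omega(q^{\beta/3})\cdot Nq^2$ vertices.

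For (i), take $q=\lceil1/\epsilon\rceil-1$. Then $(1+\epsilon)q<q+1$, so an unsplittable routing with congestion $1+\epsilon$ overloads no vertex. Comparison with Lemma 17 gives a gap of $\Omega(\epsilon^{-\beta/3})$.

For (ii), take $q=\lfloor\sqrt\alpha\rfloor$ and $\sigma=\lceil q^\alpha\rceil$. The routing in Lemma 17 has power at most $16\sigma Nq^2$. An overloaded vertex consumes at least
$$(q+1)^\alpha\ge2^{q}q^\alpha\ge2^{q-1}\sigma .$$
So the gap is $\Omega(\min\{q^{\beta/3},\,2^q/q^3\})=\Omega(\alpha^{\beta/6})$.

Both statements follow with $\gamma=\beta/7$. □

## A From Network Design to Energy Routing

The reduction in [15] creates copies of each vertex with different costs, so it cannot be combined with Theorem 2. We apply Theorem 4 directly instead. As usual, real powers are computed to sufficient precision.

**Proof of Theorem 1:** Let $\mathcal E^*$ be the optimal power, and let $q=\sigma^{1/\alpha}$. Considering the cases $f\le q$ and $f>q$ shows that
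$$\sigma f\le q(\sigma+f^\alpha)\qquad\text{for all }f\ge0. \tag{3}$$

Suppose first that $q\le\alpha$. Compute an integral flow minimizing $\sum_{v\ne t}(\sigma f_v+f_v^\alpha)$, where $f_v$ is the load of $v$. This is a convex cost flow problem. For integer loads, its objective is at least the power. By (3), it is at most $q+1$ times the power. So this flow is an $(\alpha+1)$-approximation.

Now suppose that $q>\alpha$. Let $\phi$ be the piecewise linear function that agrees with $f^\alpha$ at the integers $0,\dots,k$. It is convex and increasing, and $\phi(f)\ge f^\alpha$ on $[0,k]$. Over the polyhedron $\mathcal P$ of Section 2.6, with $y_v\le k$, solve the linear program
$$\min\quad \sigma\sum_e\Big(x_e+\frac{y_e}{q}\Big)+\sum_{v\ne t}\phi(y_v).$$

Suppose that the optimal routing uses $N$ vertices other than $t$, with loads $f_v^*$. Apply Lemma 15 to it. In an acyclic flow, the edge flows and the vertex loads have the same sum. So by (3), the value of the linear program is at most
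$$2\sigma N+\sum_{v\neq t}\frac{\sigma f_v^*}{q}+\sum_{v\neq t}(f_v^*)^\alpha\le3\mathcal E^* .$$

Decompose the solution into paths, and apply Theorem 4 with unit edge costs and $\epsilon=1/\alpha$. The resulting support $H$ satisfies $\sigma|H|=O(\alpha^3)\,\mathcal E^*$. By Fact 6, $H$ contains an integral routing in which each $v\ne t$ has load at most
$$\Big(1+\frac1\alpha\Big)y_v+\frac q\alpha+1\ \le\ \Big(1+\frac3\alpha\Big)\max\{y_v,q\}.$$

Since $(1+3/\alpha)^\alpha<21$, a vertex in use consumes at most $\sigma+21(\sigma+y_v^\alpha)$. At most $|H|$ vertices other than $t$ are in use. The total power is therefore at most
$$22\,\sigma|H|+21\sum_{v\ne t}\phi(y_v)=O(\alpha^3)\,\mathcal E^*. \qquad □$$
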